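# Repeated Games With Intervention and Weak Punishments: The Arithmetic of Efficient Time Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users can be made to take turns on a shared resource if an intervention device punishes those who transmit out of turn. Xiao, Park, and van der Schaar gave a discount factor above which a whole simplex of efficient payoffs is sustainable in this way. We ask what survives below that discount factor. We consider pure strategies without public correlation, in the regime where the normalized minmax payoffs sum to $1-s$ and $s\to0$. Suppose that there are $N\ge3$ users and that a user's deviation payoff does not depend on who is active. For almost every vector of minmax shares, we show that nearly the whole simplex survives for a further distance $s^{1+1/N+o(1)}$ in the discount factor, and that beyond a distance of this order no efficient equilibrium exists. The same holds when deviation payoffs depend mildly on who is active, provided that the bound is computed from each user's smallest deviation payoff instead of its largest. For arbitrary positive limiting shares, we determine the least limiting slack in the incentive constraints that efficiency can require. It is largest exactly for rationally independent shares, and half as large exactly for shares that come from a partition of the integers into arithmetic progressions.

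## I. Introduction

When the users of a channel interfere strongly with one another, the efficient way to share it is to let one user transmit at a time. A selfish user waits for its turn only if its future turns are worth more than a deviation followed by punishment. Efficient sharing therefore depends on the patience of the users and on the severity of the available punishment.

Xiao, Park, and van der Schaar [1] studied this trade-off in repeated games with intervention, where a programmable device adds to the punishment that the users can inflict. Using self-generating sets [2], they bounded from above the discount factor needed to sustain a given efficient payoff without a public correlation device. Their bound extends the condition $\delta\ge1-1/N$ under which deterministic sequences generate all convex combinations of $N$ payoffs [3], [4].

The closest later work is that of van der Schaar, Xiao, and Zame [5]. Under imperfect monitoring, they gave necessary and sufficient conditions for a simplex of efficient payoffs to be self-generating, and characterized the maximal set of efficient equilibrium payoffs for two players. Computable sufficient discount factors for general games appear in [6], and exact results for $2\times2$ games in [7], [8]. For many users, however, the failure of a simplex to be self-generating does not rule out equilibria. Round-robin, for instance, uses only $N$ continuation payoffs.

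In this paper, we ask how the efficient equilibria disappear once the bound of [1] is violated. We fix $N$ and let the punishment depth $s$, defined as one minus the sum of the normalized minmax payoffs, tend to zero. For fixed $N$, this is the only regime in which the existence of an efficient equilibrium requires nearly perfect patience. The answer depends on the arithmetic of the minmax shares, which are the minmax payoffs rescaled to sum to one. It has three parts.

The first part is a converse that applies to every pure-strategy protocol, periodic or not. If the shares satisfy no approximate linear relation with small integer coefficients, then no efficient equilibrium exists slightly below the bound.

The second part is a protocol that works below the bound. It needs $N\ge3$, rationally independent shares, and deviation payoffs that depend at most mildly on who is active. The protocol steers the continuation payoffs so that they satisfy an integer relation on average. For almost all shares it matches the converse, and the true threshold lies $s^{1+1/N+o(1)}$ below the bound computed from the smallest deviation payoffs.

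The third part treats arbitrary positive shares. We give a formula for the least limiting slack in the incentive constraints, show that it lies between $(N-1)/2$ and $N-1$, and characterize both extremes.

Several ingredients come from undiscounted scheduling. The link between schedules and rotations of a torus is well known in the chairman assignment problem [9], [10], where Schneider [11] obtained a discrepancy lower bound from rational independence. The formula in the third part has the form of an inventory staggering objective, and the averaging bound that we apply to it is standard there [12]. Our converse adapts the classical transference argument for inhomogeneous approximation [13]. What appears to be new is their use for equilibrium thresholds, the steering protocol, and the resulting exponent. Steering is possible only because of discounting.

Section II sets up the model. Section III gives the converse and the protocol, and Section IV derives the thresholds. Section V contains examples, and Section VI concludes. Proofs are in the appendices.

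## II. Model of Time Sharing With Intervention

### A. The Stage Game With Intervention

There are $N\ge2$ users and a nonstrategic intervention device. User $j$ receives $u_j(a_0,\mathbf a)\ge0$ when the device plays $a_0$ and the users play $\mathbf a$. Each user's maximum payoff is normalized to $1$, and the maxima and minima below are assumed to be attained. The pure-action minmax payoff with intervention is
$$\underline v_j=\min_{a_0,\mathbf a_{-j}}\max_{a_j}u_j(a_0,\mathbf a).$$
We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and $\{\cdot\}$ for the fractional part. The following assumptions hold throughout.

**Assumption 1.** Some pure Nash equilibrium of the stage game with intervention has payoff $\underline v$, and $\underline v_j>0$ for all $j$.

**Assumption 2.** We have $\sum_ju_j\le1$, with equality at exactly $N$ profiles $(\underline a_0,\check{\mathbf a}^i)$. The payoff at the $i$th of them is $e_i$, and we say that user $i$ is *active* there.

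This is the class of games in [1, Sec. IV], restricted to positive minmax payoffs. The uniqueness in Assumption 2 is used in [1, Lemma 1] and is assumed explicitly in [5].

Let $S=\sum_j\underline v_j$, which is less than $1$. The *punishment depth*, the *minmax shares*, and the smallest share are
$$s=1-S,\qquad \alpha=\underline v/S,\qquad \omega=\min_j\alpha_j .$$
For $j\ne i$, let $y_{ij}=\max_{a_j}u_j(\underline a_0,a_j,\check{\mathbf a}^i_{-j})$ be the best deviation payoff of user $j$ when user $i$ is active. Put
$$m_j=\min_{i\ne j}y_{ij},\quad w_j=\max_{i\ne j}y_{ij},\quad T_0=\sum_jm_j,\quad D=\sum_j(w_j-m_j).$$
Then $\underline v_j\le m_j\le w_j\le1$. The case $D=0$ is the one in which deviation payoffs do not depend on who is active.

**Example 1 (Fallback game).** Each user transmits or stays silent, and a silent user gets $0$. A user who transmits alone gets $1$. If several users transmit, each transmitter $j$ falls back to a reserved subchannel of rate $\theta_j>0$, where $\Theta=\sum_j\theta_j<1$. The device jams a fraction $a_0\in[0,\bar a_0]$ of the slot, with $\bar a_0<1$, which multiplies all payoffs by $1-a_0$. Both assumptions hold, with $y_{ij}=\theta_j$, $D=0$, $\underline v=(1-\bar a_0)\theta$, and $\alpha=\theta/\Theta$.

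### B. The Repeated Game With Intervention

As in [1], monitoring is perfect, strategies and the intervention rule are pure, and there is no public correlation. The users share a discount factor $\delta\in(0,1)$, and we put $\rho=(1-\delta)/\delta$. A subgame perfect equilibrium (SPE) is *efficient* if its payoff $v$ satisfies $\sum_jv_j=1$.

A *schedule* is a sequence $(i_t)_{t\ge0}$ of active users. Its continuation payoffs are
$$V(t)=(1-\delta)\sum_{r\ge0}\delta^re_{i_{t+r}}.$$
We measure them from the floors $\nu_j=(1-\delta)m_j+\delta\underline v_j$, through the *state* $x(t)=(V(t)-\nu)/\rho$. Since $V(t)=(1-\delta)e_{i_t}+\delta V(t+1)$, the state obeys
$$x(t+1)=x(t)+V(t)-e_{i_t},\qquad V(t)=\nu+\rho x(t).\tag{1}$$
Its coordinates always sum to the *slack*
$$\sigma(\delta)=\frac{1-\sum_j\nu_j}{\rho}=\frac s\rho-\delta(T_0-S).\tag{2}$$

**Lemma 1.** The efficient SPE payoffs are the vectors $V(0)$ of the schedules that satisfy
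$$x_j(t)\ge\delta(y_{i_tj}-m_j)\quad\text{for all }t\text{ and all }j\ne i_t.\tag{3}$$
Such schedules have $x(t)\ge0$ for all $t$. Conversely, every nonnegative solution of (1) with $\sum_jx_j(0)=\sigma(\delta)$ is the state sequence of its schedule. Whenever $x(t)\ge0$,
$$V(t)\ge\underline v,\qquad |V(t)-\alpha|_\infty\le s,\qquad |V(t)-\alpha|_1\le2s.\tag{4}$$

*Proof:* See Appendix A. ∎

### C. Problem Formulation

The *critical discount factor* $\delta^*$ is the infimum of the discount factors at which an efficient SPE exists. We want to locate $\delta^*$ and to describe the efficient SPE payoffs near it.

The slack is strictly increasing in $\delta$ wherever it is positive, and it equals $N-1$ at
$$\delta_0=\frac{2(N-1)}{(N-T_0)+\sqrt{(N-T_0)^2+4(T_0-S)(N-1)}}.\tag{5}$$
By (2), $1-\delta_0\sim s/(N-2+T_0)$ as $s\to0$. The result of [1] is that every point of the simplex
$$\mathscr Y(\delta)=\Big\{v:\ \sum_jv_j=1,\ \ v_j\ge(1-\delta)w_j+\delta\underline v_j\ \text{for all }j\Big\}$$
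is an SPE payoff once $\delta$ reaches the value (5) with $T_0$ replaced by $T_0+D$. When $D=0$, Lemma 1 shows that $\mathscr Y(\delta)$ contains all efficient SPE payoffs.

We call $h=N-1-\sigma(\delta)$ the *shortfall*. It is positive exactly when $\delta<\delta_0$. The shortfall that can be tolerated is governed by the following quantity.

**Definition 1.** The *resonance order* of the game is
$$R=\min_{k\in\mathbb Z^N\setminus\{0\}}\|k\|,\qquad \|k\|=\max\big(|k|_\infty,\ |k\cdot\alpha|/s\big).$$

The shares are *rationally independent* if $k\cdot\alpha\ne0$ for every nonzero $k\in\mathbb Z^N$. For fixed rationally independent shares, $R\to\infty$ as $s\to0$. Below, $C_N$ denotes constants that depend only on $N$.

## III. The Set of Efficient Equilibrium Payoffs and the Equilibrium Strategy

### A. A Necessary Condition

**Theorem 1.** In every game and at every discount factor, an efficient SPE can exist only if $h\le C_N/R$.

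*Proof:* See Appendix B. ∎

**Remark 1.** Modulo $\mathbb Z^N$, the choice of the active user drops out of (1), and the state moves by a small perturbation of the rotation by $\alpha$. A positive shortfall opens a hole in the torus, consisting of points that have no nonnegative representative with coordinate sum $\sigma$. When $R$ is large, the state enters the hole before the perturbation can move it aside.

### B. The Equilibrium Strategy

Put $d_j=\delta(w_j-m_j)$, so that $\mathscr Y(\delta)$ corresponds to the states $x\ge d$. For each $j$, fix a user $\pi(j)\ne j$ with $y_{\pi(j)j}=m_j$. Table I generates the equilibrium path. After any deviation, the Nash equilibrium of Assumption 1 is played forever.

**Table I. Generating the schedule for a target $v\in\mathscr Y(\delta)$**

> Start from $x(0)=(v-\nu)/\rho$. In each period $t$, one user has *priority*. Compute $z(t)=x(t)+V(t)$, and call user $i$ *ready* if $z_i(t)\ge1+d_i$. Apply the first rule that fits, and update the state by (1).
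>
> (a) If period $t-1$ was tight with active user $j$, activate $\pi(j)$. Call $t$ a *recovery* period.
>
> (b) If some user is ready, activate a ready user. Choose the priority user if it is ready.
>
> (c) If $z_j(t)\ge1$ for some $j$, activate such a user. Call $t$ *tight*.
>
> (d) Otherwise, halt.

When $D=0$, rules (a) and (c) never apply, and this is the algorithm of [1] with a tie-breaking rule.

**Proposition 1.** Suppose that $D+\max(h,0)\le\min_j\underline v_j$. If the algorithm never halts, then $v$ is an SPE payoff. If moreover $\delta\ge\delta_0$, the algorithm never halts, whatever the priorities.

*Proof:* See Appendix C. ∎

### C. Equilibria Below the Bound

When $\delta<\delta_0$, the priorities must be chosen with care. We measure subsets of $\mathscr Y(\delta)$ by normalized $(N-1)$-dimensional volume.

**Theorem 2.** Let $N\ge3$ and let $\alpha$ be rationally independent. There are $L\in\mathbb N$ and $s_0>0$, depending only on $\alpha$, with the following property. Consider any game with shares $\alpha$, depth $s\le s_0$, and $D\le\omega/5$, and any $\delta$ with $0<h\le\omega/20$. Then every point of $\mathscr Y(\delta)$ is an SPE payoff, outside a set of measure at most
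$$\frac{C_N}{\omega^2}\cdot\frac{h+Ls}{sR^{N-1}}.\tag{6}$$

*Proof:* See Appendix D. ∎

**Remark 2.** The protocol uses one integer vector $k$ and one counter $\Phi(t)=\sum_{\tau<t}k\cdot V(\tau)$. Label the users so that $\alpha_1=\omega$. Every $L$ periods, priority goes to user 1 if the counter is positive, and to user 2 otherwise. This holds $k\cdot x(t)$ nearly constant modulo $1$, and so confines the state to a thin band of the torus that misses the hole. The mechanism resembles phase locking in oscillators.

## IV. Detailed Analysis of the Critical Discount Factor

### A. Rationally Independent Shares

**Theorem 3.** Let $N\ge3$ and let $\alpha$ be rationally independent. The following statements hold uniformly over games with shares $\alpha$ and $D\le\omega/5$, as $s\to0$.

1. There are $c,C>0$, depending only on $N$ and $\omega$, such that for all small $s$,
$$c\,s^2R^{N-1}\le\delta_0-\delta^*\le C\,s/R.$$
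In particular, $1-\delta^*\sim s/(N-2+T_0)$.
2. If $\inf_{k\in\mathbb Z^N\setminus\{0\}}|k|_\infty^{N-1}|k\cdot\alpha|>0$, then $(\delta_0-\delta^*)/s^{1+1/N}$ stays between two positive constants.
3. For Lebesgue-almost every $\alpha$,
$$\delta_0-\delta^*=s^{1+1/N+o(1)}.$$
For such $\alpha$ and every $\varepsilon>0$, there is no efficient SPE when $\delta\le\delta_0-s^{1+1/N-\varepsilon}$ and $s$ is small. When $\delta\ge\delta_0-s^{1+1/N+\varepsilon}$, all of $\mathscr Y(\delta)$ outside a set of measure $o(1)$ consists of SPE payoffs.

*Proof:* See Appendix E. ∎

**Remark 3.** Theorem 3 also measures the accuracy of [1, Theorem 1] for individual targets. For an efficient $v$ with all $v_j>\underline v_j$, let $\delta_1(v)$ be the least $\delta\ge0$ with $v\in\mathscr Y(\delta)$. If $D=0$, the bound of [1] is $\max(\delta_1(v),\delta_0)$, while Lemma 1 shows that at least $\max(\delta_1(v),\delta^*)$ is needed. The error is thus at most $\delta_0-\delta^*$ for all targets at once. If instead $D\in(0,\omega/5]$ is fixed, the best bound that [1] gives underestimates $1-\delta^*$ by a constant factor, since it has $T_0+D$ in place of $T_0$.

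### B. Arbitrary Shares

For a positive probability vector $\alpha$, define
$$F(\xi)=\max_{t\in\mathbb Z_{\ge0}}\sum_{j=1}^N\{\xi_j+t\alpha_j\},\qquad \kappa(\alpha)=\inf_{\xi\in\mathbb R^N}F(\xi).$$
The maximum exists because the sums lie in $[0,N)$ and are congruent modulo $1$.

**Theorem 4.** Let $N\ge2$ and let $\alpha$ be a positive probability vector.

1. Suppose that games whose minmax vectors tend to $\alpha$ have efficient SPEs at slacks $\sigma_n$. Then $\liminf\sigma_n\ge\kappa(\alpha)$. There is such a sequence of fallback games with $\sigma_n\to\kappa(\alpha)$.
2. We have $\kappa(\alpha)\le N-1$, with equality if and only if $\alpha$ is rationally independent.
3. We have $\kappa(\alpha)\ge(N-1)/2$. Equality holds if and only if $\alpha_j=1/q_j$ for integers $q_j$ such that some residue classes $r_j \bmod q_j$, $1\le j\le N$, partition $\mathbb Z$.

*Proof:* See Appendix F. ∎

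**Remark 4.** The growth of the slack with $N$ is the cost of having no public correlation device. Let $D=0$, and suppose that a public lottery picks the active user independently in each period, with probabilities $\nu_j/\sum_i\nu_i$. An inactive user complies if $\delta\nu_j/\sum_i\nu_i\ge\nu_j$, that is, if $\sigma\ge\delta$. With a lottery, slack $1$ is therefore enough for any number of users.

## V. Examples

### A. Minimum Intervention Capability

In the fallback game, $\rho\sigma=1-(1-\delta\bar a_0)\Theta$. Fix rationally independent shares, and let $\Theta\to1$ and $\delta\to1$. By Proposition 1 and Theorem 1, the least jamming capability that permits an efficient SPE is
$$\max\big(0,\ (N-1)(1-\delta)-(1-\Theta)\big)+o(1-\delta).$$
To first order, sustaining a single efficient payoff requires as much intervention as sustaining all of $\mathscr Y(\delta)$.

### B. Impact of the Shares

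Table II lists some values of $\kappa$. In fallback games with $\bar a_0=0$ we have $\sigma=s/\rho$. The largest limiting value of $(1-\delta^*)/s$, as the minmax vector tends to $\alpha$, is then $1/\kappa(\alpha)$.

**Table II. Least limiting slack for three users**

| Shares $\alpha$ | $\kappa(\alpha)$ |
|---|---|
| $(1/3,1/3,1/3)$ or $(1/2,1/4,1/4)$ | $1$ |
| $(1/2,1/3,1/6)$ | $7/6$ |
| rationally independent | $2$ |

The first and last rows follow from Theorem 4. In the middle row, the first two coordinates have coprime periods, so they are simultaneously at least $1/2$ and $2/3$ at some time. The choice $\xi=(1/2,2/3,0)$ attains $7/6$.

## VI. Conclusion

We studied efficient time sharing under weak punishments. For $N\ge3$, almost all minmax shares, and mildly varying deviation payoffs, the sustainable part of $\mathscr Y(\delta)$ passes from nearly everything to nothing at distance $s^{1+1/N+o(1)}$ below $\delta_0$. Integer relations among the limiting shares can reduce the required slack, by a factor of at most two. We have not determined the second-order term for $N=2$, nor the leading term of $1-\delta^*$ when $D>\omega/5$. Theorems 1 and 4 apply in both cases.

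## Appendix A: Proof of Lemma 1

By Assumption 2, the path of an efficient SPE is a schedule. An inactive user $j$ can obtain $y_{i_tj}$ in period $t$ and at least $\underline v_j$ in every later period. Hence $V_j(t)\ge(1-\delta)y_{i_tj}+\delta\underline v_j$, which is (3).

Under (3), $V_j(t)\ge\nu_j$ whenever $j$ is inactive. If $j$ is active, then $V_j(t)\ge V_j(t+1)$. So either $j$ stays active forever and $V_j(t)=1$, or $V_j(t)$ is at least its value in the next period in which $j$ is inactive. Thus $x(t)\ge0$.

Now punish every deviation by the Nash equilibrium of Assumption 1 forever. Inactive users are deterred by (3). The active user already receives its maximum stage payoff, and its continuation payoff is at least its minmax payoff. By the one-shot deviation principle, this is an SPE.

A solution of (1) with initial sum $\sigma$ keeps that sum, so it is bounded if it is nonnegative. Iterating $V(t)=(1-\delta)e_{i_t}+\delta V(t+1)$ then identifies $V(t)$ as the continuation payoff. Finally, if $x(t)\ge0$, both $V(t)-\underline v$ and $\alpha-\underline v$ are nonnegative vectors with sum $s$. This gives (4). ∎

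## Appendix B: Proof of Theorem 1

### A. Lattice Estimates

Consider a norm on $\mathbb R^N$ with unit ball $B$ and successive minima $\lambda_1\le\dots\le\lambda_N$ with respect to $\mathbb Z^N$. Let $\lambda_N'$ be the last successive minimum of the dual norm. We use Minkowski's second theorem and Mahler's transference theorem [13, Ch. VIII]:
$$\lambda_1\cdots\lambda_N\operatorname{vol}B\le2^N,\qquad \lambda_1\lambda_N'\le C_N.$$
Also, every point is within $N\lambda_N/2$ of $\mathbb Z^N$. To see this, round its coordinates with respect to $N$ independent integer vectors of norm at most $\lambda_N$.

For the norm of Definition 1, we have $\lambda_1=R$ and $\operatorname{vol}B\ge sN^{1-N}$. Indeed, choose $l$ with $\alpha_l\ge1/N$. The ball contains every $k$ such that $|k_i|\le1/(2N)$ for $i\ne l$ and $k_l$ is within $s/2$ of the value that makes $k\cdot\alpha=0$.

Let $M$ and $M'$ be the largest distances from a point to $\mathbb Z^N$, in $\|\cdot\|$ and in its dual norm $\|\cdot\|'$ respectively. The facts above give
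$$R\le C_Ns^{-1/N},\qquad M\le\frac{C_N}{sR^{N-1}},\qquad M'\le\frac{C_N}{R}.\tag{7}$$

### B. The Obstruction

Suppose that an efficient SPE exists and that $h>2NM'$. Let $n(t)=\sum_{\tau<t}e_{i_\tau}$ count the turns taken before $t$. By (1),
$$X(t):=x(0)+\sum_{\tau<t}V(\tau)=x(t)+n(t)\ge n(t).$$
Take an integer $t_0>M'/s$ and put $P=X(t_0)+(h/N)\mathbf 1$. The coordinates of $P$ sum to $t_0+N-1$. Choose $p\in\mathbb Z^N$ with $\|p-P\|'\le M'$, and let $\tau=\sum_i(p_i-P_i)$, which is an integer.

The vectors $s\mathbf 1$ and $e_i-\alpha_i\mathbf 1$ have norm at most $1$. Pairing them with $p-P$ gives
$$s|\tau|\le M',\qquad |p_i-P_i-\tau\alpha_i|\le M'.$$
Hence $t=t_0+\tau$ is positive, and (4) gives $|X_i(t)-X_i(t_0)-\tau\alpha_i|\le s|\tau|\le M'$. Therefore
$$p_i-n_i(t)\ge p_i-X_i(t)\ge h/N-2M'>0\quad\text{for all }i.$$
The numbers $p_i-n_i(t)$ are $N$ positive integers, and their sum is $(t+N-1)-t=N-1$. This is impossible. Thus $h\le2NM'\le C_N/R$. ∎

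## Appendix C: Proof of Proposition 1

Put $g=D+\max(h,0)$. We show by induction that, until the algorithm halts, $x(t)\ge0$ and (3) holds, and that $x(t)\ge d$ unless $t$ is a recovery period.

Let $t$ be a non-recovery period with $x(t)\ge d$. Then (3) holds whoever is activated. Under rule (b), $x(t+1)\ge d$.

Under rule (c), the numbers $z_i(t)-d_i$ are all less than $1$, and their sum is $N-h-\sum_id_i\ge N-g$. Hence
$$1-g<z_i(t)-d_i<1\quad\text{for all }i\text{ in a tight period}.\tag{8}$$
Let $j$ be the active user. Then $x_j(t+1)\ge0$, and $x_i(t+1)>d_i+1-g\ge d_i$ for $i\ne j$. Since $y_{\pi(j)j}=m_j$, condition (3) holds in the recovery period $t+1$.

In that period, $V_i(t+1)\ge\underline v_i\ge g$ for all $i$. It follows that $\pi(j)$ is ready and that $z_j(t+1)\ge g\ge d_j$. So $x(t+2)\ge d$, which completes the induction.

If the algorithm never halts, Lemma 1 shows that $v$ is an SPE payoff. If $h\le0$, then $\sum_iz_i(t)=N-h\ge N$, so some $z_i(t)$ is at least $1$ and rule (d) is never reached. ∎

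## Appendix D: Proof of Theorem 2

We first show that the priority moves the average of $x_1$ by a definite amount. We then choose an integer vector $k$ such that $k\cdot V$ responds to this average, and use feedback to keep the state out of the hole.

Label the users so that $\alpha_1=\omega\le1/3$. We take $s_0\le1/10$, so that $\underline v_j\ge0.9\omega$. Since $g=D+h\le\omega/4$, Appendix C applies. Put
$$b=d_1+\tfrac12+\tfrac38\omega^2\in(0,1).$$

### A. The Effect of the Priority

**Lemma 2.** There are $L$ and $s_0$, depending only on $\alpha$, such that the following holds for $s\le s_0$. Consider $L$ consecutive periods in which the algorithm does not halt. The average of $x_1(t)$ over them is at most $b-\omega^2/4$ if user 1 has priority throughout. It is at least $b+\omega^2/4$ if user 2 has priority throughout.

*Proof:* Let $\gamma=\omega^2/100$ and
$$f(t)=\big(\{z_1(t)-d_1\},\{z_2(t)-d_2\}\big).$$
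By (1) and (4), during the block $f(t)$ stays within $Ls$ of an orbit of the rotation by $(\alpha_1,\alpha_2)$ on $\mathbb R^2/\mathbb Z^2$.

Since $N\ge3$, the numbers $1,\alpha_1,\alpha_2$ are rationally independent. By Weyl's theorem [14], the fraction of $L$ consecutive orbit points in a box of the torus tends to the area of the box. The convergence is uniform over boxes, and hence over starting points. Choose $L\ge2N^2/\gamma$ so that the error is at most $\gamma/2$, and take $s_0\le\gamma/(8L)$. Then $f(t)$ visits every box with a frequency within $\gamma$ of its area.

This has two consequences. First, the average of $f_1(t)$ is within $\gamma$ of $1/2$. Second, by (8), tight periods have frequency at most $\omega^2/16+\gamma$. Recovery periods therefore have frequency at most $\omega^2/16+2\gamma$.

Write
$$x_1(t+1)=d_1+f_1(t)+Q(t),\qquad Q(t)=\lfloor x_1(t+1)-d_1\rfloor .$$
The averages of $x_1(t)$ and $x_1(t+1)$ differ by at most $N/L\le\gamma$. With bars denoting block averages, we obtain
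$$\big|\overline{x_1}-d_1-\tfrac12-\overline Q\big|\le2\gamma.\tag{9}$$

*Priority to user 2.* We have $Q(t)\ge-1$ in tight periods and $Q(t)\ge0$ in all others. Suppose that $t$ is not a recovery period and that $f(t)\in[0,0.9\omega)^2$. Then $x(t)\ge d$, so for $i=1,2$,
$$z_i(t)-d_i\ge0.9\omega>f_i(t).$$
Both users are therefore ready. User 2 is activated, and $Q(t)\ge1$. Hence
$$\overline Q\ge(0.81\omega^2-\gamma)-(\omega^2/16+2\gamma)-(\omega^2/16+\gamma)=0.645\,\omega^2.$$
By (9), $\overline{x_1}\ge d_1+\frac12+\frac58\omega^2=b+\omega^2/4$.

*Priority to user 1.* Let $u(t)=x_1(t)-d_1\le N$, and note that $V_1(t)\le\omega+s<1/2$. In a recovery period, $u(t)<1$ by (8), so $u(t+1)<3/2$. In any other period there are two cases. If user 1 is not ready, then $u(t+1)<1$. If it is ready, it is activated and $u(t+1)<u(t)-1/2$.

Thus $u$ falls below $3/2$ within $2N$ periods and stays there. From then on, $Q(t)\le1$ in recovery periods and $Q(t)\le0$ in all others. Hence
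$$\overline Q\le\omega^2/16+2\gamma+2N^2/L\le0.0925\,\omega^2.$$
By (9), $\overline{x_1}\le d_1+\frac12+\frac18\omega^2=b-\omega^2/4$. ∎

### B. The Choice of the Integer Vector

Since $1\le\sigma\le N-1$ and $0\le T_0-S\le N$, equation (2) gives $\rho\le s\le2N\rho$. Let $\beta=\nu_1+\rho b$, which lies in $(0,1)$ because $b<\sigma$. With $M$ as in (7), put
$$K=24NM/\omega^2,\qquad k^\circ=K(e_1-\beta\mathbf 1).$$
Choose $k\in\mathbb Z^N$ with $\|k-k^\circ\|\le M$. Then $|k|_\infty\le2K$ and $k_1-k_2\ge K-2M>0$.

We have $k^\circ\cdot V(t)=K\rho(x_1(t)-b)$. By (4),
$$|(k-k^\circ)\cdot V(t)|\le|(k-k^\circ)\cdot\alpha|+2Ms\le3Ms\le K\rho\,\omega^2/4.$$
Therefore
$$\big|k\cdot V(t)-K\rho(x_1(t)-b)\big|\le K\rho\,\omega^2/4,\qquad |k\cdot V(t)|\le NKs.\tag{10}$$

### C. Avoiding the Hole

Let $\Phi(t)=\sum_{\tau<t}k\cdot V(\tau)$. At each multiple of $L$, give priority for the next $L$ periods to user 1 if $\Phi>0$, and to user 2 otherwise.

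By Lemma 2 and (10), the change in $\Phi$ over a completed block is nonpositive in the first case and nonnegative in the second. Its size is at most $LNKs$. Since $\Phi(0)=0$, we have $|\Phi|\le LNKs$ at the start of every block that is reached. Hence $|\Phi(t+1)|\le2LNKs$ for every period $t$ that is reached, including one in which the algorithm halts.

Suppose that it halts in period $t$. Then $\mathbf 1-z(t)$ is a positive vector with sum $h$, so $k\cdot z(t)$ is within $2Kh$ of an integer. By (1),
$$k\cdot z(t)\equiv k\cdot x(0)+\Phi(t+1)\pmod 1.$$
Halting is therefore possible only if
$$\operatorname{dist}\big(k\cdot x(0),\mathbb Z\big)\le\zeta:=2K(h+LNs).\tag{11}$$

It remains to bound the measure of the set (11). The initial states form the simplex $x\ge d$, $\sum_jx_j=\sigma$, whose size is $\ell=\sigma-\sum_jd_j\ge1$. Use $x_1,x_3,\dots,x_N$ as coordinates. For fixed $x_3,\dots,x_N$, the function $k\cdot x$ is affine in $x_1$ with the nonzero integer slope $k_1-k_2$. So (11) holds for a set of $x_1$ of length at most $2\zeta\lceil\ell\rceil\le4\zeta\ell$.

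The remaining coordinates range over a volume $\ell^{N-2}/(N-2)!$, and the simplex has volume $\ell^{N-1}/(N-1)!$. The set (11) thus has normalized measure at most $4(N-1)\zeta$. By (7), this is bounded by (6). Proposition 1 shows that every other target is an SPE payoff. ∎

## Appendix E: Proof of Theorem 3

*Part 1.* Let $s\le1/10$. In an efficient SPE, a user $j$ who is inactive in period $0$ has $x_j(1)\ge V_j(0)\ge0.9\omega$. So every $\delta\le\delta_0$ that admits an efficient SPE lies in the interval
$$J=\{\delta:\ 0.9\omega\le\sigma(\delta)\le N-1\}.$$
On $J$, equation (2) gives $0.9\omega\rho\le s\le2N\rho$. For small $s$, the derivative
$$\sigma'(\delta)=\frac{s}{(1-\delta)^2}-(T_0-S)$$
therefore lies between two positive multiples of $1/s$. Consequently
$$c_1sh\le\delta_0-\delta\le C_1sh\quad\text{on }J,\tag{12}$$
where $c_1,C_1>0$ depend only on $N$ and $\omega$. Theorem 1 now gives the upper bound.

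For the lower bound, choose $\delta$ so that $h=c_2\omega^2sR^{N-1}$, with $c_2>0$ small in terms of $N$. This $h$ tends to $0$ by (7), so Theorem 2 applies. Since $R\to\infty$, the bound (6) is below $1/2$ for small $s$. An efficient SPE thus exists, and (12) gives the lower bound. The asymptotic formula follows because $\delta_0-\delta^*=o(s)$.

*Part 2.* If $|k\cdot\alpha|\ge c_3|k|_\infty^{1-N}$ for all nonzero integer $k$, then $\|k\|^N\ge c_3/s$ for all such $k$. Together with (7), this shows that $R$ has order $s^{-1/N}$. Now apply Part 1.

*Part 3.* Let $r\ge1$ satisfy $rs<1$, and suppose that $R\le r$. Then some nonzero integer $k$ has $|k|_\infty\le r$ and $|k\cdot\alpha|\le rs<1$. Its entries can be neither all positive nor all negative, so two of them differ by at least $|k|_\infty$. The shares with $|k\cdot\alpha|\le rs$ therefore have measure at most $C_Nrs/|k|_\infty$.

Summing over $k$, the shares with $R\le r$ have measure at most $C_Nr^Ns$. Take $s=2^{-n}$ and $r=s^{-1/N+\varepsilon'}$, for small rational $\varepsilon'>0$, and apply the Borel–Cantelli lemma. Since $R$ is monotone in $s$ and satisfies (7), we get $R=s^{-1/N+o(1)}$ for almost every $\alpha$.

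Part 1 now gives the estimate for $\delta_0-\delta^*$, and with it the nonexistence statement. If $\delta_0-s^{1+1/N+\varepsilon}\le\delta<\delta_0$, then $\delta\in J$ for small $s$, because $J$ has length of order $s$. By (12), $h=O(s^{1/N+\varepsilon})$. Since $sR^{N-1}=s^{1/N+o(1)}$, the bound (6) tends to zero. For $\delta\ge\delta_0$, Proposition 1 applies. ∎

## Appendix F: Proof of Theorem 4

### A. Undiscounted Trajectories

A *trajectory of size $\sigma$* is a sequence $x(t)\ge0$ with coordinate sum $\sigma$ and $x(t+1)=x(t)+\alpha-e_{i_t}$. Since $x_j(t)\ge\{x_j(0)+t\alpha_j\}$, its size is at least $F(x(0))$.

Conversely, given $\xi$, start from $x(0)=\{\xi\}+ne_N$, with the integer $n\ge0$ chosen to make the sum $F(\xi)$. In each period, $x(t)+\alpha$ has sum $F(\xi)+1$, while its fractional parts sum to at most $F(\xi)$. So some coordinate is at least $1$. Activating the lowest-numbered such user gives a trajectory of size $F(\xi)$, which we call the *priority trajectory* of $\xi$.

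By a diagonal argument, trajectories whose sizes tend to $\kappa(\alpha)$ have a subsequence converging pointwise to a trajectory of size $\kappa(\alpha)$. Hence the infimum defining $\kappa(\alpha)$ is attained, and $\kappa(\alpha)$ is the least size of a trajectory.

### B. Proof of Parts 2 and 3

The number $F(0)$ is an integer less than $N$, so $\kappa\le N-1$.

Let $\alpha$ be rationally independent. Given $\xi$, choose $\eta\in(0,1]$ with $\sum_j\xi_j\equiv-\eta\pmod1$. By Kronecker's theorem, the points $\xi+t\alpha$ are dense in the subset of $\mathbb R^N/\mathbb Z^N$ with coordinate sum $-\eta$. This subset contains $(1-\eta/N)\mathbf 1$, where the fractional parts are continuous. So $F(\xi)\ge N-\eta\ge N-1$.

Now let $k\cdot\alpha=0$ for a nonzero integer vector $k$, and put $\eta=1/(3|k|_\infty)$. Since $k$ is not parallel to $\mathbf 1$, there is a $\xi$ with $\sum_j\xi_j=-\eta$ and $k\cdot\xi=1/2$. Suppose that the fractional parts of some $\xi+t\alpha$ sum to $N-\eta$. Then $u=\mathbf 1-\{\xi+t\alpha\}$ is positive with sum $\eta$, so $|k\cdot u|\le1/3$. But $k\cdot u\equiv1/2\pmod1$, a contradiction. Hence $F(\xi)\le N-1-\eta$. This proves Part 2.

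The time average of $\{\xi_j+t\alpha_j\}$ is $1/2$ if $\alpha_j$ is irrational. If $\alpha_j$ has reduced denominator $q_j$, it is
$$\tfrac12(1-1/q_j)+\{q_j\xi_j\}/q_j .$$
In both cases the average is at least $(1-\alpha_j)/2$. Summing over $j$ gives $F(\xi)\ge(N-1)/2$.

Equality holds exactly when $\alpha_j=1/q_j$ and $\xi_j=-r_j/q_j$ for integers $q_j,r_j$, and the periodic sequence $\sum_j\{(t-r_j)/q_j\}$ is constant. The increment of this sequence from $t-1$ to $t$ is
$$1-\#\{j:\ t\equiv r_j\ (\mathrm{mod}\ q_j)\}.$$
It vanishes for all $t$ exactly when the classes partition $\mathbb Z$. Since the infimum is attained, this proves Part 3.

### C. Proof of Part 1

For the lower bound, pass to a subsequence along which $\sigma_n$ tends to its lower limit, which we may assume finite. The state sequences are then nonnegative and bounded. By (4), the continuation payoffs tend to $\alpha$. By (1), a diagonal subsequence converges to a trajectory of size $\liminf\sigma_n$. This size is at least $\kappa(\alpha)$.

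For attainment, let $x(t)$ be the priority trajectory of a minimizer $\xi$. We first show that its time averages converge uniformly in the starting time. For $l<N$, put
$$Q_l(t)=\sum_{j\le l}\lfloor x_j(t)\rfloor,\qquad B_l(t)=\sum_{j\le l}\lfloor\xi_j+t\alpha_j\rfloor .$$
The priority rule gives Lindley's queueing recursion
$$Q_l(t+1)=\max\big(0,\ Q_l(t)+B_l(t+1)-B_l(t)-1\big),\qquad Q_l(0)=0.$$
Its solution is
$$Q_l(t)=\max_{0\le r\le t}\big(B_l(t)-B_l(t-r)-r\big)=\max_{0\le r\le t}\Big(-r-\sum_{j\le l}\big\lfloor\{\xi_j+t\alpha_j\}-r\alpha_j\big\rfloor\Big).$$
Terms with $r>N/\alpha_N$ are negative and can be dropped. Thus, for $t\ge N/\alpha_N$, the state $x(t)$ is a fixed bounded function $\Psi$ of $\xi+t\alpha$ modulo $\mathbb Z^N$. This function is a continuous combination of finitely many functions of single coordinates, each with finitely many jumps.

The closure of the orbit $\xi+t\alpha$ is a coset of a closed subgroup of the torus, and the rotation on it is uniquely ergodic. On this coset, each coordinate is either locally constant or uniformly distributed. So the restriction of $\Psi$ is continuous almost everywhere. Its ergodic averages therefore converge uniformly, as one sees by bounding it above and below by continuous functions.

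Call the limit $\bar x$. Its coordinates sum to $\kappa(\alpha)$. By Abel summation,
$$A(t):=(1-\delta)\sum_{r\ge0}\delta^rx(t+r)\longrightarrow\bar x\quad\text{as }\delta\to1,\text{ uniformly in }t.$$
Since $e_{i_t}=\alpha+x(t)-x(t+1)$, the continuation payoffs of this schedule are
$$V(t)=\alpha+(1-\delta)\big(x(t)-A(t+1)\big).$$
Put $\theta_j=\alpha_j-(1-\delta)\sup_tA_j(t)$, so that $V(t)\ge\theta$ for all $t$. For $\delta$ near $1$, the vector $\theta$ is positive and its sum is at most $1-(1-\delta)\kappa(\alpha)<1$.

In the fallback game with rates $\theta$ and $\bar a_0=0$, we have $\nu=\underline v=\theta$ and $D=0$. By Lemma 1, the schedule is the path of an efficient SPE. As $\delta\to1$, we have $\theta\to\alpha$, and the slack $\delta\sum_j\sup_tA_j(t)$ tends to $\kappa(\alpha)$. ∎
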